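# Contextual Information-Directed Sampling with Nearly Minimax Regret for Every Graph and Context Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual bandits with graph feedback, Hao, Lattimore and Qin (2022) bounded the Bayesian regret of contextual information-directed sampling (IDS) by a quantity polynomial in the number of contexts. They asked what the optimal rate is. We determine it, up to logarithmic factors, for every directed feedback graph, family of action sets, context distribution and horizon. The rate is the worst-case value of an explicit convex program. It is attained by a version of IDS without tuning parameters, which weights the information about each context by its probability and its current Bayes risk. The same algorithm satisfies the earlier bound with the number of contexts removed. We also prove that the original algorithm cannot avoid this dependence.

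## 1 Introduction

Information-directed sampling (Russo and Van Roy, 2018) chooses actions by minimizing the ratio of squared regret to information gain. In a contextual problem, an action taken now may be informative about contexts that arrive later. Hao, Lattimore and Qin (2022) therefore average both quantities over the context distribution, and they measure information about the whole optimal policy. For strongly observable feedback graphs, their Theorem 5.9 bounds the Bayesian regret by

$$
\tilde O\Big(\min\Big\{\sqrt{\beta Mn},\ (M/\vartheta)^{1/3}n^{2/3}\Big\}\Big).\tag{1}
$$

Here $n$ is the horizon, $M$ the number of contexts, $\beta$ the independence number and $\vartheta$ an explorability constant. Their Remark 5.11 asks whether $M$ can be removed and what the optimal rate is.

Removing $M$ does not answer the second question. The independence number ignores the context distribution. The explorability constant is determined by the arm that is hardest to observe, however little that arm matters. As a result, (1) can be loose by a power of $n$ even when $M=2$.

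**Contributions.** Let $K$ be the size of the largest action set.

- We define a *design complexity* $\mathfrak C_n$ of the graph, the action sets and the context distribution. For every such problem with Gaussian noise, we construct a prior under which every policy has Bayesian regret $\Omega(\mathfrak C_n/(\log^3K\log n))$ (Theorem 5.3).
- We introduce *risk-weighted IDS*. For every prior, its Bayesian regret is $O(\mathfrak C_n\sqrt{\log K\log n})$, and it also satisfies (1) with $M$ replaced by $1$ (Theorem 5.7). The gap between our upper and lower bounds involves neither $M$ nor the total number of arms.
- We show that the original contextual IDS can suffer regret $\Omega(\min\{\sqrt{\beta Mn},n\})$, so the algorithm has to be changed (Theorem 5.2).

## 2 Related works

**Graph feedback.** Without contexts, Alon et al. (2015) identified the large-horizon rates for strongly and weakly observable graphs. Kocák and Carpentier (2023) found the minimax rate at every horizon for graphs with all self-loops, also through an optimal design problem. Theirs is the closest predecessor of our characterization. Their lower bound uses one set of near-optimal arms and one gap. With contexts, many gap sizes can matter at once, and perturbing an arm for one context changes the price of exploration in others.

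**Contexts.** In the cross-learning model (Balseiro et al., 2019; Schneider and Zimmert, 2023), an observed arm is revealed in all contexts. Wen, Han and Zhou (2024) studied this model with a feedback graph and adversarial contexts, in terms of a graph parameter $\beta_M\ge\beta$. For i.i.d. contexts, Huang and Huang (2025) obtained $\tilde O(\sqrt{\beta n})$, even with adversarial losses and an unknown context distribution. The context-free rate $\sqrt{\beta n}$ should be credited to them. Our rate is never larger, up to logarithms, and can be polynomially smaller (Remark 5.9). Soni et al. (2026) give a policy based on linear programming for side observations with random availability. We know of no earlier matching bounds for an arbitrary given context distribution.

| Work | Regret | Contexts | Graphs |
|---|---|---|---|
| Hao et al. (2022) | bound (1) | i.i.d. | strongly observable |
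| Kocák and Carpentier (2023) | nearly tight at every $n$ | one | all self-loops |
| Wen et al. (2024) | $\Omega(\sqrt{\beta_Mn})$ for $n\ge\beta_M^3$, matched in special cases | adversarial | strongly observable |
| Huang and Huang (2025) | $\tilde O(\sqrt{\beta n})$ | i.i.d. | strongly observable |
| This paper | $\tilde\Theta(\mathfrak C_n)$ at every $n$ | i.i.d., each known distribution | all |

**Information measures.** Contextual IDS goes back to Kirschner, Lattimore and Krause (2020). Neu et al. (2022) measure information about the full parameter. Averaging per-context entropies is standard in cross-learning analyses, and Bickford Smith et al. (2023) average information over test inputs in active learning. To our knowledge, the additional weighting by Bayes risk is new. Our complexity is related to the decision-estimation coefficient (Foster et al., 2021), whose general upper bounds carry an extra estimation-complexity factor.

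## 3 Problem Setting

Contexts $s_1,s_2,\dots$ are drawn independently from a known distribution $\xi$ with full support on a set $\mathcal S$ of size $M$. Context $m$ has a nonempty action set $\mathcal A^m$ inside a finite set $\mathcal A$. We assume $K=\max_m|\mathcal A^m|\ge2$. A context is *nontrivial* if $|\mathcal A^m|\ge2$, and $\zeta$ denotes the total probability of the nontrivial contexts.

A parameter $\theta^*$ is drawn from a known prior, and the mean rewards are $f(m,a,\theta^*)\in[0,1]$. In round $t$ the agent sees $s_t$, plays $A_t\in\mathcal A^{s_t}$ and observes $O_t(s_t,A_t)$. Given $\theta^*$, the arrays $O_t(\cdot,\cdot)$ are i.i.d. with a known law. The contexts, the agent's internal randomness and the pair $(\theta^*,(O_t)_t)$ are mutually independent.

Let $\pi^*(m)$ be the optimal action in context $m$, with a fixed tie-breaking rule. The Bayesian regret of a policy $\boldsymbol\pi$ is

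$$
\mathfrak{BR}(n;\boldsymbol\pi)=\mathbb E\sum_{t=1}^n\big[f(s_t,\pi^*(s_t),\theta^*)-f(s_t,A_t,\theta^*)\big].
$$

**Notations.** The history before round $t$ is $\mathcal F_t$. We write $\mathbb P_t$, $\mathbb E_t$ and $\mathbb I_t$ for probability, expectation and mutual information given $\mathcal F_t$, and $\mathbb E_m$ for the average over $m\sim\xi$. A *rule* $\pi$ assigns to each context $m$ a distribution $\pi(\cdot|m)$ on $\mathcal A^m$. The set of rules is $\Pi$. The symbols $C$ and $c_0$ denote positive absolute constants.

We use the following standard inequality, as in Russo and Van Roy (2016). Suppose that under $P$, the variable $Y$ is a $[0,1]$-valued variable plus conditionally centered 1-sub-Gaussian noise. By Hoeffding's lemma, $Y$ has variance proxy $5/4$. The Donsker–Varadhan formula then gives, for every $Q$,

$$
D_{\rm KL}(Q\|P)\ge\tfrac25(\mathbb E_QY-\mathbb E_PY)^2.\tag{2}
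$$

## 4 Contextual IDS versus Risk-Weighted IDS

Define the one-step regrets

$$
\Delta_t(a|m)=\mathbb E_t[f(m,\pi^*(m),\theta^*)-f(m,a,\theta^*)],\qquad
\Delta_t(\pi)=\mathbb E_m\sum_a\pi(a|m)\Delta_t(a|m).
$$

The *Bayes risk* of context $m$ is $\rho_t(m)=\min_{a\in\mathcal A^m}\Delta_t(a|m)$. Its average $\bar\rho_t=\mathbb E_m\rho_t(m)$ equals $\min_\pi\Delta_t(\pi)$, and a greedy rule $\pi^{\rm gr}$ attains this minimum.

### 4.1 Contextual IDS

In round $t$, the policy $\boldsymbol\pi^{\rm MIR}$ of Hao et al. (2022) follows a rule minimizing

$$
\frac{(\Delta_t(\pi)-\alpha)_+^2}{\mathbb E_{s\sim\xi,\,a\sim\pi(\cdot|s)}\,\mathbb I_t(\pi^*;O_t(s,a))}.\tag{3}
$$

For mean rewards in $[0,1]$, their theorem takes $\alpha=2/\sqrt n$.

### 4.2 Risk-weighted IDS

The information that a rule $\pi$ yields about the decision in context $m$ is

$$
I_t(m;\pi)=\mathbb E_{s\sim\xi,\,a\sim\pi(\cdot|s)}\,\mathbb I_t(\pi^*(m);O_t(s,a)).
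$$

With the convention $0/0=0$, define the weighted information gain

$$
g_t(\pi)=\mathbb E_m\left[\Big(1+\frac{\rho_t(m)}{\bar\rho_t\log(et)}\Big)I_t(m;\pi)\right].\tag{4}
$$

Both $\Delta_t$ and $g_t$ are nonnegative and linear in $\pi$. *Risk-weighted IDS*, denoted $\boldsymbol\pi^{\rm RW}$, follows a measurably selected rule

$$
\pi_t\in\operatorname*{argmin}_{\pi\in\Pi}\ \Delta_t(\pi)^2/g_t(\pi).
$$

If $\bar\rho_t=0$ or $g_t\equiv0$, it follows $\pi^{\rm gr}$. It does not need to know the horizon.

### 4.3 Why weight the information?

The denominator of (3) values all information about $\pi^*$ equally. Many contexts with almost nothing at stake can therefore distract the agent from one important context, as Section 5.1 shows. In (4), averaging over $m$ keeps the total available information of order $\log K$. The second weight directs exploration to the contexts that currently cause the regret.

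### 4.4 Generic regret bound for risk-weighted IDS

Fix $n$, $\Lambda>0$ and $\gamma\in(0,1/2]$. Call the pair $(\Lambda,\gamma)$ *admissible* if, for every $t\le n$ and $T\in(0,n]$, there is almost surely a rule $\pi$ with

$$
\Delta_t(\pi)\le\Lambda T^{-\gamma}\big(1+Tg_t(\pi)\big).
$$

**Theorem 4.1.** *For every admissible pair,*

$$
\mathfrak{BR}(n;\boldsymbol\pi^{\rm RW})\le\zeta+200\,\Lambda(\log K)^\gamma n^{1-\gamma}.
$$

Appendix A contains the proof. The weights in (4) change over time, so the information gains do not telescope. We control them by using the fact that each Bayes risk is a supermartingale.

## 5 Contextual Bandits with Graph Feedback

Let $\mathcal G$ be a known directed graph on $\mathcal A$, possibly with self-loops. Let $\theta^*\in[0,1]^{\mathcal A}$ and $f(m,a,\theta^*)=\theta^*_a$. Playing $a$ reveals

$$
O_{t,a}=(Y_{t,c})_{c\in N^{\rm out}(a)},\qquad Y_{t,c}=\theta^*_c+\eta_{t,c}.
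$$

Given $\theta^*$, each $\eta_{t,c}$ is centered and 1-sub-Gaussian. *Gaussian noise* means that the $\eta_{t,c}$ are independent standard normal variables.

The graph is *strongly observable* if every arm has a self-loop or is observed by all other arms. Its independence number is $\beta$. Under a rule $\pi$, the probabilities of playing and of observing arm $a$ are

$$
\nu_\pi(a)=\mathbb E_m\pi(a|m),\qquad w_\pi(a)=\sum_{c:\,a\in N^{\rm out}(c)}\nu_\pi(c).
$$

The explorability constant of Hao et al. (2022) is $\vartheta=\max_\pi\min_aw_\pi(a)$.

For $\mu\in[0,1]^{\mathcal A}$, define the cost of a rule and the margin of an arm in a nontrivial context:

$$
\mathrm{cost}_\mu(\pi)=\mathbb E_m\sum_a\pi(a|m)\Big(\max_{c\in\mathcal A^m}\mu_c-\mu_a\Big),\qquad
\Gamma_\mu(m,a)=\Big|\mu_a-\max_{c\in\mathcal A^m\setminus\{a\}}\mu_c\Big|.
$$

If $b$ maximizes $\mu$ on $\mathcal A^m$ and $a\in\mathcal A^m\setminus\{b\}$, then

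$$
\Gamma_\mu(m,b)\le\Gamma_\mu(m,a)=\mu_b-\mu_a.\tag{5}
$$

**Definition 5.1 (Design complexity).** Let

$$
\mathfrak C_n=n\sup_{\mu\in[0,1]^{\mathcal A}}\ \min_{\pi,u}\ \big\{\mathrm{cost}_\mu(\pi)+\mathbb E_mu(m)\big\},
$$

where the minimum is over $\pi\in\Pi$ and $u:\mathcal S\to[0,\infty)$ satisfying

$$
\big(1+nw_\pi(a)\big)\,u(m)\,\big(u(m)+\Gamma_\mu(m,a)\big)\ge1
\quad\text{for all nontrivial }m\text{ and }a\in\mathcal A^m.\tag{6}
$$

Taking logarithms in (6) shows that the inner problem is convex. The variable $u(m)$ is the error tolerated in context $m$. The constraint is a form of inverse gap weighting (Abe and Long, 1999). Here each context has its own accuracy, and its observations may come from any context.

### 5.1 Lower bound for contextual IDS

**Theorem 5.2.** *Let $\beta,M\ge2$ and $n$ be integers with $\min\{\beta M,n\}>6400$. There is an instance with $M$ contexts, Gaussian noise, all self-loops and independence number $\beta$ such that, for every $\alpha\in[0,2/\sqrt n]$,*

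$$
\mathfrak{BR}(n;\boldsymbol\pi^{\rm MIR})\ge\tfrac1{80}\min\{\sqrt{\beta Mn},\,n\}.
$$

*Proof.* Arms $x_1,\dots,x_{\beta-1}$ observe only themselves. Arms $z_0,\dots,z_{M-1}$ observe themselves and one another. Context $0$ has probability $1/2$ and offers $\{z_0,x_1,\dots,x_{\beta-1}\}$. Contexts $j=1,\dots,M-1$ are equally likely, and context $j$ offers $\{z_0,z_j\}$.

Put $\epsilon=\frac1{10}\sqrt{\min\{\beta M,n\}/n}$. Draw $i^*$ uniformly from $\{0,\dots,\beta-1\}$ and, independently, uniform signs $\sigma_1,\dots,\sigma_{M-1}$. Set

$$
\theta^*_{z_0}=\tfrac12,\qquad
\theta^*_{z_j}=\tfrac12+\frac{\sigma_j}{2\sqrt n},\qquad
\theta^*_{x_i}=\tfrac12-\epsilon+2\epsilon\mathbf 1\{i=i^*\}.
$$

Then $\pi^*$ and $(i^*,\sigma)$ determine each other. The likelihood factorizes, so $i^*,\sigma_1,\dots,\sigma_{M-1}$ remain independent under every posterior.

**Step 1: The signs stay uncertain.** The process $W_t=\sum_j(\mathbb E_t\sigma_j)^2$ is a nonnegative submartingale. By Pinsker's inequality and data processing,

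$$
\mathbb E(\mathbb E_n\sigma_j)^2\le2\,\mathbb I(\sigma_j;\mathcal F_n)\le2\,\mathbb I\big(\sigma_j;(Y_{t,z_j})_{t\le n}\big)\le\tfrac14.
$$

The last step uses that an observation with standard Gaussian noise carries information at most half the signal variance. Let $E_t=\{\max_{t'\le t}W_{t'}<(M-1)/2\}$, which is determined by $\mathcal F_t$. Doob's inequality gives $\mathbb P(E_t)\ge1/2$ for $t\le n$. On $E_t$, independence and (2) give

$$
\mathbb I_t(\pi^*;O_{t,z_0})=\sum_j\mathbb I_t(\sigma_j;Y_{t,z_j})\ge\frac{M-1-W_t}{10n}>\frac M{40n}.
$$

**Step 2: The arms $x_i$ are not played.** Suppose that $E_t$ holds and no $x_i$ has been played before round $t$. Then $i^*$ is still uniform, so

$$
\Delta_t(x_i|0)\ge\Delta_t(z_0|0)\ge\frac\epsilon2,\qquad
\mathbb I_t(\pi^*;O_{t,x_i})\le\frac{2\epsilon^2}\beta\le\frac M{50n}.
$$

Every rule has $\Delta_t(\pi)\ge\epsilon/4>\alpha$, so the numerator of (3) is positive. Moving mass from $x_i$ to $z_0$ in context $0$ therefore strictly decreases (3). Hence no minimizer plays any $x_i$.

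By induction, $\Delta_t(\pi_t)\ge\epsilon/4$ on $E_t$ for every $t\le n$. The regret is at least $n\epsilon/8$. ∎

### 5.2 Lower bound for all policies

**Theorem 5.3.** *Assume Gaussian noise. For every graph, family of action sets, context distribution and horizon, there is a prior on $[0,1]^{\mathcal A}$ under which every policy satisfies*

$$
\mathfrak{BR}(n;\boldsymbol\pi)\ge\frac{c_0\,\mathfrak C_n}{\log^3(K)\log(en)}.
$$

The proof is in Appendix B.1. The prior perturbs all arms independently, each at a scale proportional to its standard error under a reference rule. A fixed-point argument selects a reference rule that allocates observations optimally against the prior it generates.

### 5.3 Upper bound achieved by risk-weighted IDS

By Theorem 4.1, it is enough to find admissible pairs. The next three lemmas are proved in Appendix B.2.

**Lemma 5.4 (Design complexity).** *For every graph, $\big(\frac52\mathfrak C_n\sqrt{\log(en)/n},\ \frac12\big)$ is admissible.*

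**Lemma 5.5 (Independence number).** *If $\mathcal G$ is strongly observable, then $\big(C\sqrt{\beta\log(en)},\ \frac12\big)$ is admissible.*

**Lemma 5.6 (Explorability).** *If $\vartheta>0$, then $\big(2\vartheta^{-1/3},\ \frac13\big)$ is admissible.*

**Theorem 5.7 (Regret of risk-weighted IDS).** *For every graph, family of action sets, context distribution, prior and horizon,*

$$
\mathfrak{BR}(n;\boldsymbol\pi^{\rm RW})\le C\min\left\{\mathfrak C_n\sqrt{\log K\log(en)},\ \Big(\frac{\log K}{\vartheta}\Big)^{1/3}n^{2/3}\right\}.
$$

*If $\mathcal G$ is strongly observable, then also*

$$
\mathfrak{BR}(n;\boldsymbol\pi^{\rm RW})\le C\sqrt{\beta n\log K\log(en)}.
$$

*Proof.* Apply Theorem 4.1 with each lemma. It remains to absorb the term $\zeta$. For constant $\mu$, (6) forces $u(m)\ge(1+n)^{-1/2}$ in every nontrivial context, so $\zeta\le\sqrt2\,\mathfrak C_n$. For the other two bounds, use $\zeta\le1$, $\vartheta\le1$ and $\beta\ge1$. ∎

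The characterization also holds without a prior. Let $R_\theta(n;\boldsymbol\pi)$ be the expected regret when $\theta^*=\theta$.

**Corollary 5.8 (Minimax regret).** *With Gaussian noise,*

$$
\frac{c_0\,\mathfrak C_n}{\log^3(K)\log(en)}\le\inf_{\boldsymbol\pi}\sup_{\theta\in[0,1]^{\mathcal A}}R_\theta(n;\boldsymbol\pi)\le C\,\mathfrak C_n\sqrt{\log K\log(en)}.
$$

*Proof.* The law of the interaction is continuous in $\theta$ in total variation, so each function $\theta\mapsto R_\theta(n;\boldsymbol\pi)$ is continuous. These functions form a convex set, because the agent may randomize between policies. The priors form a weakly compact convex set, and integration is bilinear and separately continuous. By the minimax theorem of Sion (1958), the minimax regret equals the supremum over priors of the optimal Bayesian regret. Now apply Theorems 5.3 and 5.7. ∎

**Remark 5.9 (A polynomial gain over the context-free rates).** Let $n\ge16$. Context 1 offers $\{x,v\}$. Context 2 has probability $n^{-1/4}$ and offers $n$ further arms. Arm $v$ observes every arm, and each other arm observes only itself. Since $\beta\ge n$ and $\vartheta\le1$, both $\sqrt{\beta n}$ and $\vartheta^{-1/3}n^{2/3}$ are at least $n^{2/3}$.

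Given $\mu$, play $v$ with probability $\epsilon=1/(1+\sqrt n|\mu_x-\mu_v|)$ in context 1, and play greedily otherwise. This rule costs at most $n^{-1/2}$ and observes each arm with probability at least $\epsilon/2\ge1/(4\sqrt n)$. Thus (6) holds with $u(1)=2n^{-1/2}$ and $u(2)=2n^{-1/4}$. It follows that $\mathfrak C_n\le5\sqrt n$, and risk-weighted IDS has regret $O(\sqrt n\log n)$.

## 6 Discussion and Future Work

A single information ratio gives nearly minimax regret on every feedback graph and context distribution. The remaining gap is a factor $O(\log^{7/2}(K)\log^{3/2}(en))$, which we have not tried to optimize. The algorithm uses the context distribution and exact posterior quantities, and we make no claim about its running time. We do not determine whether $\mathfrak C_n$ is attainable when $\xi$ is unknown or the rewards are adversarial.

## Appendix A: General Results

### A.1 One-step regret

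**Lemma A.1.** *Let $x,T>0$. If some rule satisfies $\Delta_t(\pi)\le x(1+Tg_t(\pi))$, then the rule chosen by risk-weighted IDS satisfies*

$$
\Delta_t(\pi_t)\le4x+8xT\,g_t(\pi_t)\mathbf 1\{\bar\rho_t>2x\}.
$$

*Proof.* We first show that $\Delta_t(\pi_t)\le2\bar\rho_t$, by the first-order argument of Lattimore and György (2021). This is immediate when the algorithm defaults to the greedy rule. Otherwise, write $\Delta=\Delta_t(\pi_t)>0$. The ratio of the rule $(1-\epsilon)\pi_t+\epsilon\pi^{\rm gr}$ is at most

$$
\frac{(\Delta-\epsilon(\Delta-\bar\rho_t))^2}{(1-\epsilon)g_t(\pi_t)}.
$$

By optimality of $\pi_t$, the logarithmic derivative of this expression at $\epsilon=0$ is nonnegative. That derivative is $1-2(\Delta-\bar\rho_t)/\Delta$, so $\Delta\le2\bar\rho_t$. This proves the lemma when $\bar\rho_t\le2x$.

Now suppose $\bar\rho_t>2x$. Then $\Delta_t(\pi)>2x$, and the hypothesis gives $g_t(\pi)\ge\Delta_t(\pi)/(2xT)$. Mix $\pi$ with $\pi^{\rm gr}$, giving $\pi$ weight $\bar\rho_t/\Delta_t(\pi)$. The mixture has regret at most $2\bar\rho_t$ and gain at least $\bar\rho_t/(2xT)$. Hence

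$$
\Delta_t(\pi_t)^2/g_t(\pi_t)\le8xT\bar\rho_t\le8xT\Delta_t(\pi_t).\qquad∎
$$

### A.2 Cumulative information gain

Each $\Delta_t(a|m)$ is a martingale in $t$. As a minimum of these martingales, $\rho_t(m)$ is a supermartingale with values in $[0,1]$.

**Lemma A.2.** *For $1\le t_0\le n$ and $x>0$,*

$$
\mathbb E\sum_{t=t_0}^ng_t(\pi_t)\mathbf 1\{\bar\rho_t>2x\}\le\log K\left(1+\frac{\mathbb E\bar\rho_{t_0}+\zeta t_0^{-2}}x\right).
$$

*Proof.* Fix $m$, and let $\mathbb H_t\in[0,\log K]$ be the entropy of $\pi^*(m)$ under $\mathbb P_t$. Given $\mathcal F_t$, the pair $(s_t,A_t)$ is independent of $(\theta^*,O_t)$. Therefore $I_t(m;\pi_t)=\mathbb H_t-\mathbb E_t\mathbb H_{t+1}$. For a stopping time $\tau$, telescoping on each event $\{\tau=j\}$ gives

$$
\mathbb E\sum_{t=\tau}^nI_t(m;\pi_t)\le\mathbb P(\tau\le n)\log K.\tag{7}
$$

Let $\tau_z=\inf\{t\ge t_0:\rho_t(m)>z\}$. For $t\ge t_0$ we have $\rho_t(m)\le\int_0^1\mathbf 1\{t\ge\tau_z\}\,dz$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\tau_z\le n)\le\mathbb E\rho_{t_0}(m)/z$. Apply (7) to $\tau_z$ and split the integral at $z=t_0^{-2}$:

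$$
\mathbb E\sum_{t=t_0}^n\rho_t(m)I_t(m;\pi_t)\le\log K\,\big(t_0^{-2}+2\log(t_0)\,\mathbb E\rho_{t_0}(m)\big).\tag{8}
$$

The left side is zero when $m$ is trivial.

On $\{\bar\rho_t>2x\}$, the weight in (4) is at most $1+\rho_t(m)/(2x\log(et_0))$. Use (7) with $\tau=t_0$ for the first term and (8) for the second, and average over $m$. ∎

### A.3 Proof of Theorem 4.1

For $0\le j\le\lfloor\log_2n\rfloor$, let $R_j$ be the expected regret in the rounds $t\le n$ with $2^j\le t<2^{j+1}$. Set

$$
T_j=\frac{2^j}{64\log K}\le n,\qquad x_j=\Lambda T_j^{-\gamma},\qquad e_j=\mathbb E\bar\rho_{2^j}.
$$

Lemmas A.1 and A.2 give

$$
R_j\le4\cdot2^jx_j+\frac{2^j}8\big(x_j+e_j+\zeta4^{-j}\big).
$$

The sequence $\mathbb E\bar\rho_t$ is nonincreasing, and $\mathbb E\bar\rho_t$ is at most the expected regret of round $t$. Thus $e_0\le R_0$, and $2^{j-1}e_j\le R_{j-1}$ for $j\ge1$. Summing over $j$, the total regret $R=\sum_jR_j$ satisfies

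$$
R\le\frac{33}8\sum_j2^jx_j+\frac38R+\frac\zeta4.
$$

Hence $R\le\zeta+7\sum_j2^jx_j$. Since $\gamma\le1/2$,

$$
7\sum_j2^jx_j\le\frac{56}{1-2^{-1/2}}\Lambda(\log K)^\gamma n^{1-\gamma}\le200\,\Lambda(\log K)^\gamma n^{1-\gamma}.\qquad∎
$$

## Appendix B: Contextual Bandits with Graph Feedback

### B.1 Proof of Theorem 5.3

For a rule $\pi$, define the standard errors $r_\pi(a)=(1+nw_\pi(a))^{-1/2}$. For a positive vector $r$, put

$$
U_\mu(m;r)=\max_{a\in\mathcal A^m}\big(r_a-\Gamma_\mu(m,a)\big)_+,\qquad U_\mu(r)=\mathbb E_mU_\mu(m;r),
$$

with $U_\mu(m;r)=0$ for trivial $m$. Let

$$
B=\max_{\mu\in[0,1]^{\mathcal A}}\min_{\pi\in\Pi}\big\{\mathrm{cost}_\mu(\pi)+U_\mu(r_\pi)\big\}.
$$

The extrema exist by continuity and compactness. Costs and margins are homogeneous in $\mu$. Applying the definition of $B$ to $\mu/\lambda$ therefore shows that, for every $\mu$ and $\lambda\ge1$, some rule satisfies

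$$
\mathrm{cost}_\mu(\pi)+U_\mu(\lambda r_\pi)\le\lambda B.\tag{9}
$$

Throughout this proof, $\pi^{\rm gr}$ denotes a rule with zero cost under $\mu$.

**Step 1: Compare $\mathfrak C_n$ with $B$.** Fix $\mu$ and let $J=\lceil\log_2(2\sqrt{1+n})\rceil$. For $0\le j\le J$, let $\pi^{(j)}$ satisfy (9) with $\lambda=2^j$, and put $u_j(m)=2^{-j}U_\mu(m;2^jr_{\pi^{(j)}})$. For nontrivial $m$ and $a\in\mathcal A^m$,

$$
r_{\pi^{(j)}}(a)\le u_j(m)+2^{-j}\Gamma_\mu(m,a),\qquad
2^{-j}\mathrm{cost}_\mu(\pi^{(j)})+\mathbb E_mu_j(m)\le B.
$$

Define

$$
\pi=\sum_{j=0}^J2^{-j-1}\pi^{(j)}+2^{-J-1}\pi^{\rm gr},\qquad v(m)=\sum_{j=0}^Ju_j(m).
$$

Fix a nontrivial $m$ and $a\in\mathcal A^m$, and abbreviate $v=v(m)$ and $\Gamma=\Gamma_\mu(m,a)\le1$. We have

$$
v\ge u_J(m)\ge(1+n)^{-1/2}-2^{-J}\ge2^{-J}.
$$

So there is a smallest $j\in\{0,\dots,J\}$ with $2^{-j}\Gamma\le v$. It satisfies $2^j\le2(v+\Gamma)/v$ and $r_{\pi^{(j)}}(a)\le2v$. Consequently

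$$
1+nw_\pi(a)\ge\frac{2^{-j-1}}{r_{\pi^{(j)}}(a)^2}\ge\frac1{16v(v+\Gamma)}.
$$

Thus $(\pi,16v)$ satisfies (6), and its objective value is at most $16(J+1)B$. Since $\mu$ was arbitrary,

$$
\mathfrak C_n\le16(J+1)\,nB.\tag{10}
$$

**Step 2: A convex set of cheap rules.** From now on, fix $\mu$ attaining $B$ and omit it from subscripts. Put

$$
L=2+\log(8K),\qquad\lambda=64L^2,\qquad\delta=\frac1{4\lambda}=\frac1{256L^2}.
$$

Let $\pi^{\rm base}$ satisfy (9) for this $\lambda$, and define

$$
\mathcal K=\{\pi\in\Pi:\ \pi\ge\delta\pi^{\rm base}\text{ entrywise},\ \mathrm{cost}(\pi)\le B/2\}.
$$

This set is compact and convex, and it contains $\delta\pi^{\rm base}+(1-\delta)\pi^{\rm gr}$. Every $\pi\in\mathcal K$ satisfies

$$
U(r_\pi)\ge B/2,\qquad U(4Lr_\pi)\le\lambda B.\tag{11}
$$

The first inequality follows from the choice of $\mu$. The second follows from $r_\pi\le\delta^{-1/2}r_{\pi^{\rm base}}$, which gives $4Lr_\pi\le\lambda r_{\pi^{\rm base}}$.

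**Step 3: The fixed point.** For a context $m$ and a positive vector $r$, let $y(m;r)$ be the unique number for which the weights

$$
q_a(m;r)=\exp\Big(1-\frac{y(m;r)-\mu_a}{r_a}\Big),\qquad a\in\mathcal A^m,
$$

sum to one. Set $q_a(m;r)=0$ for $a\notin\mathcal A^m$. The sum is jointly continuous and strictly decreasing in $y$, so $y$ and $q$ are continuous in $r$. Define

$$
h_a(\pi)=\mathbb E_m\big[U(m;r_\pi)q_a(m;r_\pi)\big],\qquad
F(\pi,\pi')=\sum_ah_a(\pi)\frac{1+nw_{\pi'}(a)}{1+nw_\pi(a)}.
$$

The function $F$ is continuous, and it is affine in $\pi'$. Hence the correspondence $\pi\mapsto\operatorname{argmax}_{\pi'\in\mathcal K}F(\pi,\pi')$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\pi^\circ\in\mathcal K$.

Write $r=r_{\pi^\circ}$, $h_a=h_a(\pi^\circ)$ and $H=\sum_ah_a=U(r)\ge B/2$. The fixed-point property says that

$$
\sum_ah_ar_a^2\big(1+nw_{\pi'}(a)\big)\le H\qquad\text{for all }\pi'\in\mathcal K.\tag{12}
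$$

This is weighted proportional fairness in the sense of Kelly (1997), with weights that depend on the allocation itself.

**Step 4: The prior and the number of observations.** Let $(Z_a)_{a\in\mathcal A}$ be independent. With probability $1/2$, let $Z_a=-2$. Otherwise, let $Z_a$ be the minimum of $L$ and a standard exponential variable. Then $|Z_a|\le L$, and $\mathbb P(Z_a\ge z)=e^{-z}/2$ for $0\le z\le L$. Define

$$
X_a=\mu_a+r_aZ_a,\qquad\theta^*_a=\tfrac12+\kappa X_a,\qquad\kappa=2^{-11}L^{-2}.
$$

Since $|X_a|\le1+L$, this prior is supported on $[0,1]^{\mathcal A}$.

Fix any policy. Put

$$
\Delta_X(m,a)=\max_{c\in\mathcal A^m}X_c-X_a,\qquad D=\frac1n\sum_{t=1}^n\mathbb E\,\Delta_X(s_t,A_t).
$$

The Bayesian regret is $\kappa nD$. We will show that

$$
D\ge B/(512e^2L).\tag{13}
$$

For this purpose we may assume $D\le B$.

Let $b$ maximize $\mu$ on $\mathcal A^m$, and let $a\in\mathcal A^m\setminus\{b\}$. By (5) and the definition of $U$, both $4Lr_a$ and $4Lr_b$ are at most $\mu_b-\mu_a+U(m;4Lr)$. Also $\Delta_X(m,a)\ge\mu_b-\mu_a-L(r_a+r_b)$. Together these give

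$$
\mu_b-\mu_a\le2\Delta_X(m,a)+U(m;4Lr),
$$

which also holds for $a=b$. Consider the average rule $\bar\pi(a|m)=\frac1n\sum_t\mathbb P(A_t=a\mid s_t=m)$. By the last inequality and (11),

$$
\mathrm{cost}(\bar\pi)\le2D+\lambda B\le2\lambda B.
$$

It follows that $\delta\pi^{\rm base}+\frac\delta2\bar\pi+(1-\frac{3\delta}2)\pi^{\rm gr}$ belongs to $\mathcal K$. Let $N_a$ be the number of observations of arm $a$, so that $\mathbb EN_a=nw_{\bar\pi}(a)$. Applying (12) to this mixture gives

$$
\sum_ah_ar_a^2\,\mathbb EN_a\le2H/\delta=512L^2H.\tag{14}
$$

**Step 5: Arms whose perturbation changes the best decision.** Fix $m$ with $u:=U(m;r)>0$. Abbreviate $y=y(m;r)$, $q_a=q_a(m;r)$ and $\Gamma_a=\Gamma(m,a)$. All arms in this step belong to $\mathcal A^m$. Let $b$ maximize $\mu$ on $\mathcal A^m$, and let $a_0$ satisfy $r_{a_0}=u+\Gamma_{a_0}$. Since $q_{a_0}\le1$,

$$
y\ge\mu_{a_0}+r_{a_0}\ge\mu_b+u.\tag{15}
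$$

Call $a$ *contested* if $\max_{c\ne a}\mu_c\ge\mu_a-r_a$. Every $a\ne b$ is contested. If $b$ is not contested, then $\Gamma_b>r_b$. In that case $a_0\ne b$, and $r_{a_0}\ge\Gamma_{a_0}\ge\Gamma_b>r_b$. By (15),

$$
q_{a_0}\ge e^{-(y-\mu_b)/r_{a_0}}\ge e^{-(y-\mu_b)/r_b}=q_b/e.
$$

In either case, the contested arms have total $q$-weight at least $1/(1+e)\ge1/4$.

Call $a$ *good for $m$* if it is contested and $q_a\ge1/(8K)$. The good arms have total weight at least $1/8$. For a good arm, put

$$
z_a=\frac{y-\mu_a}{r_a}=1+\log(1/q_a)\le L-1.
$$

By (15) and the law of $Z_a$,

$$
r_a\ge u/L,\qquad\mathbb P(Z_a\ge z_a+1)=q_a/(2e^2).\tag{16}
$$

Let $\tau_{m,a}=\max_{c\in\mathcal A^m\setminus\{a\}}X_c$, and consider the event

$$
\mathcal E_{m,a}=\{\mu_a-r_a\le\tau_{m,a}\le y\}.
$$

It depends only on $Z_{-a}=(Z_c)_{c\ne a}$. For good $a$, the left inequality holds whenever the competitor with the largest $\mu_c$ has $Z_c\ge0$, which has probability $1/2$. The right inequality fails with probability at most $\sum_cq_c/(2e)=1/(2e)$. Therefore $\mathbb P(\mathcal E_{m,a})\ge1/4$. On $\mathcal E_{m,a}$,

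$$
Z_a=-2\ \Rightarrow\ X_a\le\tau_{m,a}-r_a,\qquad
Z_a\ge z_a+1\ \Rightarrow\ X_a\ge\tau_{m,a}+r_a.\tag{17}
$$

**Step 6: One test for each arm.** As in Assouad's method, we split the regret into binary decisions. For nontrivial $m$ and $a,a'\in\mathcal A^m$, let

$$
\ell_{m,a}(a')=(\tau_{m,a}-X_a)_+\mathbf 1\{a'=a\}+(X_a-\tau_{m,a})_+\mathbf 1\{a'\ne a\}.
$$

Summed over $a$, the first terms give $\Delta_X(m,a')$. At most one of the second terms is nonzero, and it is at most $\Delta_X(m,a')$. Hence

$$
\sum_{a\in\mathcal A^m}\ell_{m,a}(a')\le2\Delta_X(m,a').\tag{18}
$$

Fix $a$ and condition on $Z_{-a}$. Let $\mathbb P^{(z)}$ be the law of the interaction, including the agent's randomness, when $Z_a=z$. Changing $Z_a$ from $-2$ to $z\in[-2,L]$ changes only $\theta^*_a$, and by at most $2\kappa Lr_a$. The chain rule for relative entropy gives

$$
D_{\rm KL}(\mathbb P^{(-2)}\|\mathbb P^{(z)})\le2\kappa^2L^2r_a^2\,\mathbb E^{(-2)}N_a.
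$$

By Pinsker's inequality, the total variation distance is at most

$$
\varepsilon_a:=\kappa Lr_a\sqrt{\mathbb E^{(-2)}N_a},
$$

which is a function of $Z_{-a}$. Since $\mathbb P(Z_a=-2)=1/2$, Jensen's inequality gives $\mathbb E\varepsilon_a\le\kappa Lr_a\sqrt{2\mathbb EN_a}$. By Cauchy–Schwarz and (14),

$$
\sum_ah_a\mathbb E\varepsilon_a\le\kappa L\sqrt{H\cdot1024L^2H}=H/64.\tag{19}
$$

The context $s_t$ is independent of the past and of the agent's randomness. Therefore, for all $t$, $m$ and $z$,

$$
\mathbb P^{(-2)}(A_t=a\mid s_t=m)+\mathbb P^{(z)}(A_t\ne a\mid s_t=m)\ge1-\varepsilon_a.
$$

If $a$ is good for $m$, combining this with (16) and (17) gives

$$
\begin{aligned}
\mathbb E[\ell_{m,a}(A_t)\mid Z_{-a},s_t=m]
&\ge\frac{r_aq_a(m;r)}{2e^2}\mathbf 1_{\mathcal E_{m,a}}(1-\varepsilon_a)_+\\
&\ge\frac{U(m;r)q_a(m;r)}{2e^2L}\big(\mathbf 1_{\mathcal E_{m,a}}-\varepsilon_a\big).
\end{aligned}
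$$

Take expectations, sum over the good arms, and average over $m$ and $t$. In each context with $U(m;r)>0$, the good arms have weight at least $1/8$, and each has $\mathbb P(\mathcal E_{m,a})\ge1/4$. By (18) and (19),

$$
2D\ge\frac1{2e^2L}\Big(\frac H{32}-\sum_ah_a\mathbb E\varepsilon_a\Big)\ge\frac H{128e^2L}.
$$

Since $H\ge B/2$, this proves (13). The Bayesian regret is thus at least $nB/(2^{20}e^2L^3)$. The theorem follows from (10), together with $L\le C\log K$ and $J+1\le C\log(en)$. ∎

### B.2 Proofs of Lemmas 5.4–5.6

Fix $t\le n$ and $T\in(0,n]$. Write

$$
\mu=\mathbb E_t\theta^*,\qquad p(a|m)=\mathbb P_t(\pi^*(m)=a),\qquad
d_m(a,c)=\mathbb E_t[\theta^*_c\mid\pi^*(m)=a]-\mu_c,
$$

with $d_m(a,c)=0$ if $p(a|m)=0$. Then $|d_m(a,c)|\le1$. The rule $p$ is Thompson sampling, and

$$
\bar\rho_t\le\Delta_t(p)=\mathbb E_m\sum_ap(a|m)d_m(a,a).\tag{20}
$$

For any rule $\pi$, define

$$
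V_m(\pi)=\sum_ap(a|m)\max_{c\in\mathcal A}w_\pi(c)d_m(a,c)^2,\qquad\bar V(\pi)=\mathbb E_mV_m(\pi).
$$

Suppose $c\in N^{\rm out}(a')$. By (2), the relative entropy of the posterior law of $O_{t,a'}$ given $\pi^*(m)=a$, with respect to its posterior law, is at least $\frac25d_m(a,c)^2$. Average over $a'\sim\nu_\pi$, maximize over $c$, and then average over $a\sim p(\cdot|m)$. This gives

$$
V_m(\pi)\le\tfrac52I_t(m;\pi),\qquad\bar V(\pi)\le\tfrac52g_t(\pi).\tag{21}
$$

No independence between arms is used.

**Proof of Lemma 5.4.** If $\bar\rho_t=0$, the greedy rule suffices, so assume $\bar\rho_t>0$. Put $T'=T/\log(en)$ and $\lambda=\sqrt{n/T'}\ge1$. Let $(\pi,u')$ solve the program of Definition 5.1 at $\mu/\lambda$. Set $u=\lambda u'$ and $\bar u=\mathbb E_mu(m)$. By homogeneity and the inequality $1+T'w\ge(1+nw)/\lambda^2$,

$$
\mathrm{cost}_\mu(\pi)+\bar u\le\frac{\lambda\mathfrak C_n}n,\qquad
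\big(1+T'w_\pi(a)\big)u(m)\big(u(m)+\Gamma_\mu(m,a)\big)\ge1,\tag{22}
$$

the latter for all nontrivial $m$ and $a\in\mathcal A^m$.

Fix a nontrivial $m$, and let $b$ maximize $\mu$ on $\mathcal A^m$. Then

$$
\rho_t(m)=\sum_{a\ne b}p(a|m)\big[d_m(a,a)-d_m(a,b)-\Gamma_\mu(m,a)\big].
$$

For $a\ne b$ and $c\in\{a,b\}$, apply $|d|\le v/2+d^2/(2v)$ with $v=u(m)+\Gamma_\mu(m,a)$. By (5) and (22), $1/v\le u(m)(1+T'w_\pi(c))$. Therefore

$$
|d_m(a,c)|\le\frac{u(m)+\Gamma_\mu(m,a)}2+\frac{u(m)}2\big(1+T'w_\pi(c)\big)d_m(a,c)^2.
$$

When we substitute these bounds, the margins cancel. Using $|d_m|\le1$ and (21),

$$
\rho_t(m)\le u(m)\big(2+T'V_m(\pi)\big)\le\tfrac52u(m)\big(1+T'I_t(m;\pi)\big).
$$

This also holds for trivial contexts. Multiply by $\rho_t(m)$, take square roots, average over $m$ and apply Cauchy–Schwarz:

$$
\bar\rho_t^{\,2}\le\tfrac52\bar u\,\big(\bar\rho_t+T'\,\mathbb E_m[\rho_t(m)I_t(m;\pi)]\big)\le\tfrac52\bar u\,\bar\rho_t\big(1+Tg_t(\pi)\big).
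$$

The last inequality uses the risk weights in (4). Finally,

$$
\Delta_t(\pi)=\bar\rho_t+\mathrm{cost}_\mu(\pi)\le\frac{5\lambda\mathfrak C_n}{2n}\big(1+Tg_t(\pi)\big),
$$

and $\lambda/n=\sqrt{\log(en)/n}\;T^{-1/2}$. ∎

**Proof of Lemma 5.5.** We use the rule $p$, and write $\nu$, $w$ and $\bar V$ for its quantities. An arm without a self-loop has $w(a)=1-\nu(a)$. At most one such arm has $\nu(a)>1/2$. If it exists, call it $a_\circ$. We treat it separately, as is usual for strongly observable graphs (see Huang and Huang, 2025).

Since $\sum_ap(a|m)d_m(a,a_\circ)=0$, the contribution of $a_\circ$ to (20) is

$$
-\mathbb E_m\sum_{a\ne a_\circ}p(a|m)d_m(a,a_\circ)
\le\Big(w(a_\circ)\,\mathbb E_m\sum_ap(a|m)d_m(a,a_\circ)^2\Big)^{1/2}\le\sqrt{\bar V}.
$$

By Cauchy–Schwarz, the other arms contribute at most

$$
\sqrt{Q(\bar V+1/T)},\qquad\text{where }Q=\sum_{a\ne a_\circ}\frac{\nu(a)}{w(a)+1/T}.
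$$

The arms in this sum that lack a self-loop have $w(a)\ge1/2$, so they contribute at most $2$ to $Q$.

For the rest, we use the theorem of Motzkin and Straus (1965). In an undirected graph with independence number at most $\beta$, every vertex set $S$ and all nonnegative weights $\nu$ satisfy

$$
\sum_{(a,c)\in S^2:\ a=c\text{ or }a\sim c}\nu(a)\nu(c)\ge\nu(S)^2/\beta.
$$

Apply it to the undirected version of $\mathcal G$ and the set $S_z$ of self-looped arms with $w(a)\le z$. We obtain

$$
z\,\nu(S_z)\ge\sum_{a\in S_z}\nu(a)w(a)\ge\frac{\nu(S_z)^2}{2\beta}.
$$

Thus $\nu(S_z)\le\min\{1,2\beta z\}$, and the contribution of the self-looped arms to $Q$ is

$$
\int_0^\infty\frac{\nu(S_z)}{(z+1/T)^2}\,dz\le2\beta\log(1+T)+1.
$$

Combining these bounds with (21) and $T\le n$,

$$
\Delta_t(p)\le(1+\sqrt Q)\sqrt{\bar V+1/T}\le C\sqrt{\frac{\beta\log(en)}T}\,\big(1+Tg_t(p)\big).\qquad∎
$$

**Proof of Lemma 5.6.** Put $\epsilon=(\vartheta T)^{-1/3}$. If $\epsilon\ge1$, every rule suffices because $\Delta_t\le1$. Otherwise, following Hao et al. (2022), mix in a rule $\pi^{\rm ex}$ that attains $\vartheta$. Let $\pi=(1-\epsilon)\pi^{\rm gr}+\epsilon\pi^{\rm ex}$, so that $w_\pi(a)\ge\epsilon\vartheta$ for all $a$. By (20), Jensen's inequality and (21),

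$$
\Delta_t(\pi)\le\epsilon+\bar\rho_t\le\epsilon+\sqrt{\frac{\bar V(\pi)}{\epsilon\vartheta}}
\le\epsilon\Big(1+\sqrt{\tfrac52Tg_t(\pi)}\Big)\le2\epsilon\big(1+Tg_t(\pi)\big).\qquad∎
$$
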